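\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Relative-Error Bounds and a Sharp Threshold\\ for CVOD-based Column Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column selection based on the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) splits the columns of a matrix $A$ into $k$ sets and takes $d_i$ columns from the $i$th set, $r$ in total. The error bound of Emelianenko and Oldaker \cite{EO} for this method contains a fixed fraction of $\|A_r\|_F^2$, where $A_r$ is the best rank-$r$ approximation of $A$. We strengthen that bound for every input, and we show that good partitions need no such term. Let $d=\max_i d_i$, and let $\alpha$ be the largest principal angle between the dominant row space of $A$ and the one assembled from the $k$ sets. If $d\tan^2\alpha<1$, the columns $C$ can be chosen so that
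$$\|(I-CC^\dagger)A\|_F\le\frac{\sqrt{d+1}}{\cos\alpha-\sqrt d\,\sin\alpha}\,\|A-A_r\|_F .$$
Unlike the factor $\sqrt{r+1}$ of volume sampling, this factor does not grow with the number of sets. The threshold on $\alpha$ is optimal, as is the constant in a companion energy bound that holds for all partitions. A polynomial-time exchange procedure attains both bounds with $(1+\epsilon)d$ in place of $d$. A further relative-error bound covers sets whose subspaces overlap.
\end{abstract}

\section{Introduction}

A low-rank approximation built from actual columns of a data matrix can be read in terms of the original samples, which is seldom true of the singular value decomposition (SVD). Choosing those columns is the column-subset selection problem (CSSP). For large matrices, Emelianenko and Oldaker \cite{EOadapt} proposed clustering the columns with \textsf{CVOD} \cite{DG}, or with their variant \textsf{adaptCVOD}, and then selecting within each cluster. In \cite{EO} they allowed an arbitrary selection routine and bounded the final error through the energy of the partition. Their bound does not tend to zero with the best rank-$r$ error, so it leaves open whether a good partition leads to a nearly optimal approximation.

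This paper shows that it does, and determines how good the partition must be. The main step is an inequality that compares the selection error with only that part of the \textsf{CVOD} residual which the selected columns fail to capture. Columns taken from one cluster thereby receive credit for approximating the others. The resulting factors depend on the dimension of a single cluster, whereas the best general guarantees for CSSP depend on the total rank. Section 2 reviews those guarantees. Section 3 describes the partition-based algorithms and our exchange procedure. Section 4 contains the upper and lower bounds, and Section 5 concludes.

\section{The Column-Subset Selection Problem (CSSP)}

Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and rank-$s$ truncated SVD $A_s$, and fix $0<r<\mathrm{rank}(A)$. We seek a matrix $C$ of $r$ columns of $A$ for which $\|(I_m-CC^\dagger)A\|_F^2$ is small.

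Deshpande, Rademacher, Vempala and Wang \cite{DRVW} showed that volume sampling has expected squared error at most $(r+1)\|A-A_r\|_F^2$, and that no selection rule has a smaller factor for all matrices. Efficient algorithms attain this factor \cite{DR,CK}. Guruswami and Sinop \cite{GS} extended the bound to $\frac{r+1}{r+1-s}\|A-A_s\|_F^2$ for $s\le r$. Smaller factors are known under assumptions on spectral decay \cite{DKM} or on sparsity of the leverage scores \cite{BBC}. For selection in stages of sizes $d_1,\dots,d_k$, each with access to all columns, Grigori and Xue \cite{GX} obtain the factor $\prod_i(d_i+1)$.

None of these results prescribes how many columns come from each part of a partition. With such quotas, Bhaskara et al.\ \cite{BMPVW} proved that CSSP is hard to approximate within any factor, even for two parts. An efficient method with a relative-error guarantee must therefore use some property of the partition.

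\section{CVOD-based CSSP}

We first recall the algorithms of \cite{EOadapt,EO}, and then add a post-processing step.

\medskip
\noindent\textbf{Notation:} The columns of $A$ are $a_1,\dots,a_n$, and $e_j$ is the $j$th coordinate vector. For $J\subset\{1,\dots,n\}$ we put
$$C_J=A(:,J),\qquad R_J=(I_m-C_JC_J^\dagger)A,\qquad v(J)=\det(C_J^TC_J),$$
and we abbreviate $J\cup\{j\}$ to $J+j$. For $j\notin J$,
\begin{equation}\label{vol}
v(J+j)=v(J)\,\|R_Je_j\|_2^2 .
\end{equation}
For symmetric $B$, $\tr B_+$ is the sum of the positive eigenvalues. Angles between matrices refer to the Frobenius inner product.

\subsection{CVOD and Adaptive CVOD}

Both algorithms look for a partition of the columns into Voronoi sets $V_1,\dots,V_k$, together with centroids $U_i\in\R^{m\times d_i}$ having orthonormal columns, that make the energy
$$\sum_{i=1}^k\|(I_m-U_iU_i^T)V_i\|_F^2$$
small. Here $d_i\ge1$ and $\sum_id_i=r$. They alternate between setting $U_i$ to the top $d_i$ left singular vectors of $V_i$ and moving each column to its nearest centroid subspace. \textsf{CVOD} keeps the $d_i$ fixed. In \textsf{adaptCVOD}, $d_i$ counts how many of the top $r$ singular values of $\diag(V_i)$ come from $V_i$, and sets with $d_i=0$ are dropped.

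From now on, $V_i$ and $d_i$ denote the values at termination, $U_i$ is the centroid of $V_i$, and $\G^*$ is the corresponding energy. We order the columns so that $A=[V_1\cdots V_k]$, write $\I_i$ for the index set of $V_i$, and put
$$d=\max_id_i,\qquad d_{\min}=\min_id_i .$$
Our upper bounds do not require the iteration to have converged.

\subsection{Partitioned CSSP with Column Exchanges}

Call $J$ \emph{admissible} if $|J\cap\I_i|=d_i$ for every $i$ and $C_J$ has full column rank. The routine \textsf{PartitionedCSSP} of \cite{EO} visits the sets in turn. It projects the columns already chosen out of $V_i$, and calls a given CSSP algorithm to choose $d_i$ columns $C_i$ of $V_i$. The complete methods are called \textsf{CVOD+CSSP} and \textsf{adaptCVOD+CSSP}. Like the analysis in \cite{EO}, ours concerns the case in which they return $r$ independent columns. In particular, we assume throughout that an admissible set exists.

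Let $\pi$ be the distribution on admissible sets with $\pi(J)\propto v(J)$. This is the partition-constrained determinantal process of Kathuria and Deshpande \cite{KD}. It can be sampled in polynomial time for bounded $k$, but exact sampling is hard in general \cite{CDKSV}. The following procedure will serve as a substitute for all $k$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\centerline{\textbf{Algorithm:} \textsf{PartitionedExchange}}
\smallskip
\textbf{Data:} $A$, the partition, an admissible set $J_0$ (such as the output of \textsf{PartitionedCSSP}), and a number of steps $N$.

\textbf{Result:} An admissible set.
\smallskip

For $t=0,\dots,N-1$:
\begin{enumerate}
\item Draw $j$ with probability $\|R_{J_t}e_j\|_2^2/\|R_{J_t}\|_F^2$, and let $\I_i$ be the set containing $j$.
\item Form $J_{t+1}$ from $J_t+j$ by deleting one of its $d_i+1$ elements in $\I_i$ uniformly at random.
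\end{enumerate}
Return the set among $J_0,\dots,J_N$ with the smallest $\|R_J\|_F$.
\end{minipage}}
\end{center}

Since $r<\mathrm{rank}(A)$, no residual $R_{J_t}$ is zero. The columns indexed by $J_t+j$ are independent, so every iterate is admissible. A step takes $O(mnr)$ operations even if the residual is recomputed from scratch.

\section{Analysis}

The result we improve is the following.

\begin{theorem}[{\cite[Theorem 5]{EO}}]\label{old}
Let $C$ be the output of \textsf{CVOD+CSSP} or \textsf{adaptCVOD+CSSP}. Put $\zeta=1+\max_i\|C_i^\dagger\|_2\|V_i\|_2$ and $L^*=\lceil r/d_{\min}\rceil$. Then
$$\|(I_m-CC^\dagger)A\|_F\le\zeta\Big(\|A-A_r\|_F^2+\big(1-\tfrac1{L^*}\big)\|A_r\|_F^2\Big)^{1/2}.$$
\end{theorem}

One always has $\zeta\ge2$, and $L^*\ge2$ once $k\ge2$. In that case the right side is at least $\sqrt2\,\|A\|_F$, which exceeds the error of any selection. Applying \cite{DRVW} to each $V_i$ separately gives squared error at most $(d+1)\G^*$. This is not a relative-error bound either, because $\G^*/\|A-A_r\|_F^2$ can be arbitrarily large. We need arguments that treat the sets jointly. After developing them, we apply them to the unchanged algorithms, to $\pi$, and to \textsf{PartitionedExchange}, in that order.

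\subsection{Preliminaries}

Let $Z_i$ hold the top $d_i$ right singular vectors of $V_i$, and let $Z=\diag(Z_i)\in\R^{n\times r}$. The \textsf{CVOD} residual is
$$E=A(I_n-ZZ^T)=\big[(I_m-U_1U_1^T)V_1\ \cdots\ (I_m-U_kU_k^T)V_k\big],\qquad \|E\|_F^2=\G^*.$$
For $1\le s\le r$, let $W_s$ hold the top $s$ right singular vectors of $A$. We measure the quality of the partition in three ways:
$$\G^*(\theta)=\tr(EE^T-\theta AA^T)_+,\qquad
\alpha_s=\arcsin\|(I_n-ZZ^T)W_s\|_2,\qquad
\ell_i(s)=\|W_s(\I_i,:)\|_F^2 .$$
The \emph{excess energy} $\G^*(\theta)$ counts the residual only where it exceeds a fraction $\theta$ of the data. It is nonincreasing in $\theta$, and $\G^*(0)=\G^*$. The \emph{leverage masses} $\ell_i(s)$ sum to $s$. The \emph{angle} $\alpha_s$ is controlled by the energy. Indeed, multiplying $E^T$ by the top $s$ left singular vectors of $A$ gives $(I_n-ZZ^T)W_s\diag(\sigma_1,\dots,\sigma_s)$, so
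\begin{equation}\label{angle}
\sin\alpha_s\le\|E\|_2/\sigma_s\le\sqrt{\G^*}/\sigma_s .
\end{equation}

The first lemma sharpens the local estimate behind Theorem \ref{old}.

\begin{lemma}\label{local}
If $C$ consists of $b$ independent columns of a matrix $V$, then
$$\|(I_m-CC^\dagger)V\|_F^2\le\|C^\dagger\|_2^2\,\|V\|_2^2\sum_{j>b}\sigma_j(V)^2 .$$
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $VV^T$, with orthonormal eigenvectors $u_j$. Put $t_j=\|CC^\dagger u_j\|_2^2$. Since $\sum_jt_j=b$, we have $\sum_{j\le b}(1-t_j)=\sum_{j>b}t_j$. Hence
$$\|(I_m-CC^\dagger)V\|_F^2=\sum_j\lambda_j(1-t_j)\le\sum_{j>b}\lambda_1\lambda_j\Big(\frac{t_j}{\lambda_j}+\frac{1-t_j}{\lambda_1}\Big).$$
Given $j$, choose a unit vector $x$ in the range of $C$ with $(u_j^Tx)^2=t_j$. The vector $V^\dagger x$ is the shortest solution of $Vy=x$, and $C^\dagger x$ padded with zeros is a solution. Therefore
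$$\frac{t_j}{\lambda_j}+\frac{1-t_j}{\lambda_1}\le\|V^\dagger x\|_2^2\le\|C^\dagger\|_2^2,$$
which proves the claim.
\end{proof}

The next lemma shows that the error is small whenever the rows of $R_J$ are not concentrated in the range of $Z$.

\begin{lemma}\label{self}
Let $D\ge0$, and let $J$ be a random (possibly constant) index set with
\begin{equation}\label{spread}
\Ex\|R_JZ\|_F^2\le\frac{D}{D+1}\,\Ex\|R_J\|_F^2 .
\end{equation}
Then
\begin{align}
\Ex\|R_J\|_F^2&\le\frac{D+1}{1-(D+1)\theta}\,\G^*(\theta)&&\text{for }0\le\theta<\frac1{D+1},\label{A}\\
\Ex\|R_J\|_F^2&\le\frac{D+1}{(\cos\alpha_s-\sqrt D\sin\alpha_s)^2}\,\|A-A_s\|_F^2&&\text{if }\sqrt D\sin\alpha_s<\cos\alpha_s.\label{B}
\end{align}
\end{lemma}

\begin{proof}
Put $P=\Ex(I_m-C_JC_J^\dagger)$, $X=P^{1/2}A$ and $X'=X(I_n-ZZ^T)=P^{1/2}E$. Then $0\preceq P\preceq I_m$, and $\|XB\|_F^2=\Ex\|R_JB\|_F^2$ for every $B$. We may assume $X\ne0$. By \eqref{spread},
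$$\frac{\|X\|_F^2}{D+1}\le\|X'\|_F^2=\theta\|X\|_F^2+\tr\big(P(EE^T-\theta AA^T)\big)\le\theta\|X\|_F^2+\G^*(\theta).$$
Rearranging gives \eqref{A}.

The first inequality also says that the angle between $X$ and $X'$ is at most $\phi=\arctan\sqrt D$. Let $X''=X'(I_n-W_sW_s^T)$. Since
$$\|X'W_s\|_F=\|X'(I_n-ZZ^T)W_s\|_F\le\|X'\|_F\sin\alpha_s,$$
the matrix $X''$ is nonzero and makes an angle of at most $\alpha_s$ with $X'$. The triangle inequality for angles and the identity $X''W_s=0$ give
$$\cos(\phi+\alpha_s)\|X\|_F\le\frac{\langle X,X''\rangle}{\|X''\|_F}\le\|X(I_n-W_sW_s^T)\|_F\le\|A-A_s\|_F .$$
As $\cos(\phi+\alpha_s)=(\cos\alpha_s-\sqrt D\sin\alpha_s)/\sqrt{D+1}$, this is \eqref{B}.
\end{proof}

To verify \eqref{spread}, we consider all admissible sets at once. Let $\mathcal P$ be the set of pairs $(J,j)$ with $J$ admissible and $R_Je_j\ne0$. Let $\mathcal T_i$ be the family of unions $J+j$ of such pairs with $j\in\I_i$. A set $T\in\mathcal T_i$ indexes independent columns and exceeds its quota only in $\I_i$. It therefore arises from exactly $d_i+1$ pairs, namely $(T\setminus\{j\},j)$ for $j\in T\cap\I_i$.

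For $f\in\R^{\mathcal P}$ and admissible $J$, let $Y_J(f)\in\R^{m\times n}$ have $j$th column
$$f(J,j)\,R_Je_j/\|R_Je_j\|_2$$
if $(J,j)\in\mathcal P$, and zero otherwise. Stack these blocks vertically to form $Y(f)$. The map $Y$ is linear, and $\|Y(f)\|_F=\|f\|_2$. Call $f$ \emph{balanced} if $f(J,j)$ depends only on $T=J+j$, and in that case write $f(T)$ for its value.

The proof below is a form of the Pauli exclusion principle \cite{Coleman}. The use of exterior algebra for determinantal measures follows Lyons \cite{Lyons}.

\begin{lemma}\label{pauli}
If $f$ is balanced, then $\|Y(f)Z\|_F^2\le\frac d{d+1}\|Y(f)\|_F^2$.
\end{lemma}

\begin{proof}
Fix $i$ and a unit vector $z\in\R^n$ supported on $\I_i$. For an index set $S$, let $\omega_S$ be the exterior product of the $a_j$, $j\in S$, in increasing order. Put $\xi_T=f(T)\omega_T/\|\omega_T\|$ for $T\in\mathcal T_i$, and $\xi_T=0$ for all other sets of size $r+1$.

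Let $J$ be admissible. The map $x\mapsto x\wedge\omega_J/\|\omega_J\|$ vanishes on the range of $C_J$ and is an isometry on its orthogonal complement. For $(J,j)\in\mathcal P$, it sends $R_Je_j/\|R_Je_j\|_2$ to $\varepsilon(j,J)\omega_{J+j}/\|\omega_{J+j}\|$, where $\varepsilon(j,J)=(-1)^{|\{l\in J:\,l<j\}|}$. Consequently
$$\|Y_J(f)z\|_2=\Big\|\sum_{j\notin J}\varepsilon(j,J)\,z_j\,\xi_{J+j}\Big\| .$$
Now consider the map $u\mapsto z\wedge u$ from $\Lambda^r\R^n$ to $\Lambda^{r+1}\R^n$. It has norm at most one, as is seen in an orthonormal basis containing $z$. The sum above is the $J$th coordinate of its adjoint, applied to each component of the vector-valued array $(\xi_T)$. Summing over $J$ gives
$$\|Y(f)z\|_2^2\le\sum_T\|\xi_T\|^2=\sum_{T\in\mathcal T_i}f(T)^2=:F_i .$$
Exactly $d_i$ columns of $Z$ are supported on $\I_i$, so $\|Y(f)Z\|_F^2\le\sum_id_iF_i$. On the other hand, $\|Y(f)\|_F^2=\sum_i(d_i+1)F_i$.
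\end{proof}

Our last lemma is needed for sets whose subspaces overlap. A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use two known facts.
\begin{itemize}
\item If all $B_i\succeq0$, then $\det(I+\sum_ix_iB_i)$ is stable. Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero \cite{Wagner}. Hence so does taking the coefficient of $x^b$, written $[x^b]$.
\item Let $b\ge1$ be an integer. If a sum $S$ of independent Bernoulli variables has mean less than $b-1+\frac1{b+1}=\frac{b^2}{b+1}$, then $\Pr(S=b)\le\Pr(S=b-1)$. This is part of Darroch's rule for the mode \cite{Darroch}.
\end{itemize}
The strategy of tracking logarithmic derivatives comes from the barrier method of Marcus, Spielman and Srivastava \cite{MSS}.

\begin{lemma}\label{coef}
Let $p(x,y_1,\dots,y_l)$ be stable with nonnegative coefficients, let $b\ge1$, and put $\tilde p=[x^b]p$. Suppose that $x_0>0$ and $y\in[0,\infty)^l$ satisfy $\tilde p(y)>0$ and $x_0\,\partial_x\log p(x_0,y)\le b^2/(b+1)$. Then
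$$\partial_{y_j}\log\tilde p(y)\le\partial_{y_j}\log p(x_0,y)\qquad\text{for every }j.$$
\end{lemma}

\begin{proof}
Put $g(x)=p(x,y)$ and $h(x)=\partial_{y_j}p(x,y)$. The polynomial $g$ is nonzero and stable with nonnegative coefficients, so its distinct roots $-\rho_a$ are real and nonpositive.

When all variables lie in the upper half-plane, factoring $p$ in the variable $y_j$ shows that $\mathrm{Im}(\partial_{y_j}p/p)\le0$. By continuity, $\mathrm{Im}(h/g)\le0$ for $\mathrm{Im}\,x>0$. A real rational function with this property has the form
$$\frac{h(x)}{g(x)}=\beta-\beta'x+\sum_a\frac{\beta_a}{x+\rho_a},\qquad\beta',\beta_a\ge0 .$$
Here $\beta'=0$, because $h/g\ge0$ for $x>0$. Thus $h=\beta g+\sum_a\beta_ag_a$, where $g_a=g/(x+\rho_a)$.

The polynomial $u\mapsto g_a(x_0u)/g_a(x_0)$ is the generating function of a sum of independent Bernoulli variables with mean
$$\frac{x_0g'(x_0)}{g(x_0)}-\frac{x_0}{x_0+\rho_a}<\frac{b^2}{b+1}.$$
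Darroch's rule gives $x_0[x^b]g_a\le[x^{b-1}]g_a$, so that
$$[x^b]g=\rho_a[x^b]g_a+[x^{b-1}]g_a\ge(x_0+\rho_a)[x^b]g_a .$$
It follows that
$$\partial_{y_j}\log\tilde p(y)=\frac{[x^b]h}{[x^b]g}\le\beta+\sum_a\frac{\beta_a}{x_0+\rho_a}=\frac{h(x_0)}{g(x_0)},$$
as claimed.
\end{proof}

\subsection{Error Bounds}

We begin with the algorithms of \cite{EO} as they stand, with an arbitrary CSSP routine.

\begin{theorem}\label{any}
In the setting of Theorem \ref{old},
$$\|(I_m-CC^\dagger)A\|_F\le(\zeta-1)\sqrt{\G^*}\le(\zeta-1)\|A-A_{d_{\min}}\|_F .$$
If $2\zeta\|E\|_2\le\sigma_r$, then also $\|(I_m-CC^\dagger)A\|_F\le3(\zeta-1)\|A-A_r\|_F$.
\end{theorem}

\begin{proof}
Put $\kappa=\zeta-1\ge1$ and write $C=C_J$. Lemma \ref{local} gives
$$\|R_J\|_F^2\le\sum_i\|(I_m-C_iC_i^\dagger)V_i\|_F^2\le\kappa^2\G^*.$$
Replacing every $U_i$ by the top $d_{\min}$ left singular vectors of $A$ cannot lower the energy. Hence $\G^*\le\|A-A_{d_{\min}}\|_F^2$.

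Now suppose $2\zeta\|E\|_2\le\sigma_r$. We have $AA^T=(AZ)(AZ)^T+EE^T$, and $\sigma_r(AZ)$ is at most the norm of any of the $r$ columns of $AZ$. Weyl's inequality therefore gives $\sigma_r^2\le\|V_i\|_2^2+\|E\|_2^2$ for each $i$. Thus $\|V_i\|_2^2\ge(4\zeta^2-1)\|E\|_2^2\ge4\kappa^2\|E\|_2^2$. For a unit vector $x$ supported on the selected indices of $V_i$,
$$\kappa^{-2}\|V_i\|_2^2\le\|V_ix\|_2^2\le\|V_i\|_2^2\,\|Z_i^Tx\|_2^2+\|E\|_2^2 .$$
So the square block-diagonal matrix $Z(J,:)$ has all squared singular values at least $3/(4\kappa^2)$. Since $Z^TZ=I_r$, the remaining rows of $Z$ form a matrix of squared spectral norm at most $1-3/(4\kappa^2)$. The columns of $R_J$ indexed by $J$ vanish, so \eqref{spread} holds with $D+1=4\kappa^2/3$. By \eqref{angle}, $\sin\alpha_r\le1/(2\zeta)\le1/4$. Hence \eqref{B} bounds $\|R_J\|_F/\|A-A_r\|_F$ by $(2\kappa/\sqrt3)/(\sqrt{15}/4-1/\sqrt3)<3\kappa$.
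\end{proof}

Since $\|A_{d_{\min}}\|_F^2\ge\|A_r\|_F^2/L^*$, the first bound is strictly smaller than that of Theorem \ref{old} on every input. Equality holds in it when $k=r=1$ and the second column of $\diag(\sigma_1,\sigma_2)$ is selected. To remove $\zeta$, one must therefore specify how the columns are chosen. Our main theorem does so.

\begin{theorem}\label{main}
Let $J$ be drawn from $\pi$, let $C=C_J$, and let $1\le s\le r$.
\begin{enumerate}
\item[(a)] For every partition and every $0\le\theta<1/(d+1)$,
$$\Ex\|(I_m-CC^\dagger)A\|_F^2\le\frac{d+1}{1-(d+1)\theta}\,\G^*(\theta).$$
\item[(b)] If $d\tan^2\alpha_s<1$, which holds in particular when $(d+1)\|E\|_2^2<\sigma_s^2$, then
$$\Ex\|(I_m-CC^\dagger)A\|_F^2\le\frac{d+1}{(\cos\alpha_s-\sqrt d\sin\alpha_s)^2}\,\|A-A_s\|_F^2 .$$
\item[(c)] Put $c_i=d_i^2/(d_i+1)$. If $\ell_i(s)<c_i$ for every $i$, then
$$\Ex\|(I_m-CC^\dagger)A\|_F^2\le\max_i\frac{c_i}{c_i-\ell_i(s)}\,\|A-A_s\|_F^2 .$$
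\end{enumerate}
In particular, some admissible set satisfies all the applicable bounds at once.
\end{theorem}

\begin{proof}
The function $f(J,j)=\sqrt{v(J+j)}$ is balanced, and $Y_J(f)=\sqrt{v(J)}\,R_J$ by \eqref{vol}. Lemma \ref{pauli} therefore says that $\pi$ satisfies \eqref{spread} with $D=d$. Lemma \ref{self} and \eqref{angle} give (a) and (b).

For (c), consider the stable polynomial
$$p(x,t)=\det\Big(I_m+\sum_ix_iV_iV_i^T+tAA^T\Big).$$
The Cauchy--Binet formula shows that its coefficients are nonnegative. Together with \eqref{vol}, it also gives
\begin{equation}\label{gen}
p(x,t)=\sum_{S\subset\{1,\dots,n\}}v(S)\big(1+t\|R_S\|_F^2\big)\prod_ix_i^{|S\cap\I_i|}+O(t^2).
\end{equation}
For $x\ge0$, let $\Delta(x)=\diag(x_iI_{|\I_i|})$ and $Q(x)=A^T(I_m+A\Delta(x)A^T)^{-1}A$. Let $q_i(x)>0$ be the trace of the $i$th diagonal block of $Q(x)$. At $t=0$ we have $\partial_{x_i}\log p=q_i(x)$ and $\partial_t\log p=\tr Q(x)$.

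Suppose that $x_i>0$ and $x_iq_i(x)\le c_i$ for all $i$. Define $p_0=p$ and $p_i=[x_i^{d_i}]p_{i-1}$. Because an admissible set exists, $p_i$ is positive at $(x_{i+1},\dots,x_k,0)$. It is therefore nonzero and stable. Apply Lemma \ref{coef} for $i=1,\dots,k$ in turn. No step increases a remaining logarithmic derivative, so the hypothesis of the next step continues to hold. By \eqref{gen}, we obtain
\begin{equation}\label{dom}
\Ex\|R_J\|_F^2=\frac{p_k'(0)}{p_k(0)}\le\tr Q(x).
\end{equation}

It remains to choose $x$. Put $x^{(0)}=0$ and $x_i^{(l+1)}=c_i/q_i(x^{(l)})$. Each $q_i$ is nonincreasing in every variable, so by induction $x^{(l)}\le x^{(l+1)}$. Hence $x_i^{(l)}q_i(x^{(l)})\le c_i$, and \eqref{dom} applies to $x^{(l)}$ for all $l\ge1$. For positive $x$ we have both $Q(x)\preceq\Delta(x)^{-1}$ and $Q(x)\preceq A^TA$. Use the first inequality on the range of $W_s$ and the second on its orthogonal complement. With $\tau=\max_i\ell_i(s)/c_i<1$, this gives
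\begin{equation}\label{iter}
\tr Q(x^{(l+1)})\le\sum_i\frac{\ell_i(s)}{x_i^{(l+1)}}+\|A-A_s\|_F^2\le\tau\tr Q(x^{(l)})+\|A-A_s\|_F^2 .
\end{equation}
Thus $\tr Q(x^{(l)})\le\|A-A_s\|_F^2/(1-\tau)+\tau^l\|A\|_F^2$. Letting $l\to\infty$ proves (c).
\end{proof}

Next we show that \textsf{PartitionedExchange} essentially attains (a) and (b). For $k=1$, its sets $J_t+j$ follow the down-up walk for volume sampling, which mixes rapidly \cite{ALOV}. For general $k$ we make no claim about mixing, and bound only the time needed to reach a good set. Liu et al.\ \cite{LMRRW} likewise obtain guarantees from chains that have not mixed, in other settings.

\begin{theorem}\label{alg}
Let $0<\epsilon\le1$ and $0<\delta<1$, and run \textsf{PartitionedExchange} from any admissible $J_0$ for
$$N\ge\frac{64\,d}{\epsilon^2}\Big(r\log\big(2\|A\|_F\|C_{J_0}^\dagger\|_2\big)+\log\frac1\delta\Big)$$
steps. With probability at least $1-\delta$, the squared error of the output obeys the bounds \eqref{A} and \eqref{B} with $D=(1+\epsilon)d$, for all $\theta$ and $s$ allowed there.
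\end{theorem}

\begin{proof}
Let $\mathcal B$ be the family of admissible sets with $\|R_JZ\|_F^2>\frac D{D+1}\|R_J\|_F^2$. The best iterate is returned, so by Lemma \ref{self} it suffices that some iterate lies outside $\mathcal B$. We may assume $J_0\in\mathcal B$.

Put $w(J)=v(J)\|R_J\|_F^2=\sum_{j\notin J}v(J+j)$. The algorithm draws $j$ with probability $v(J+j)/w(J)$. For a function $g$ on admissible sets, define $Hg\in\R^{\mathcal P}$ by
$$(Hg)(J,j)=g(J)\sqrt{v(J+j)/w(J)} .$$
Then $H$ is an isometry. Let $\Pi$ be the orthogonal projector onto balanced functions, which averages over pairs with the same union. The matrix $M=H^T\Pi H\succeq0$ has entries
$$M(J,J')=\sum_i\ \sum_{T\in\mathcal T_i,\ T\supset J\cup J'}\frac{v(T)}{(d_i+1)\sqrt{w(J)w(J')}} .$$
Hence the probability of a step from $J$ to $J'$ is $M(J,J')\sqrt{w(J')/w(J)}$.

Let $g$ be a unit vector supported on $\mathcal B$. Since $Y_J(Hg)=g(J)R_J/\|R_J\|_F$, the matrix $Y(Hg)$ makes an angle of at least $\arctan\sqrt D$ with the subspace $\{B:BZ=0\}$. By Lemma \ref{pauli}, $Y(\Pi Hg)$ is either zero or makes an angle of at most $\arctan\sqrt d$ with that subspace. In the latter case, since $Y$ is an isometry, the angle between $Hg$ and $\Pi Hg$ is at least
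$$\psi:=\arctan\sqrt D-\arctan\sqrt d\ge\frac{\sqrt D-\sqrt d}{1+D}\ge\frac{(\sqrt2-1)\epsilon\sqrt d}{3d}\ge\frac{\epsilon}{8\sqrt d}.$$
In either case $g^TMg=\|\Pi Hg\|_2^2\le\cos^2\psi\le e^{-\psi^2}$. The principal submatrix $M_{\mathcal B}$ therefore has norm at most $e^{-\psi^2}$, and
$$\Pr(J_0,\dots,J_N\in\mathcal B)=\sum_{J\in\mathcal B}(M_{\mathcal B})^N(J_0,J)\sqrt{\frac{w(J)}{w(J_0)}}\le e^{-N\psi^2}\Big(\frac{\sum_Jw(J)}{w(J_0)}\Big)^{1/2}.$$

By Cauchy--Binet, $\sum_{|T|=r+1}v(T)$ is the elementary symmetric function of degree $r+1$ in the $\sigma_j^2$. Each of its terms has a factor with $j>r$, so
$$\sum_Jw(J)\le(r+1)\sum_{|T|=r+1}v(T)\le4^r\|A\|_F^{2r}\,\|A-A_r\|_F^2 .$$
Also $w(J_0)\ge\|C_{J_0}^\dagger\|_2^{-2r}\|A-A_r\|_F^2$. The probability above is thus at most $e^{-N\psi^2}(2\|A\|_F\|C_{J_0}^\dagger\|_2)^r\le\delta$.
\end{proof}

\noindent\textbf{Remark:} The conditioning of the initial selection multiplies the error in Theorem \ref{old}. In Theorem \ref{alg} it affects only the running time, through a logarithm that is polynomial in the bit length of rational data. With $s=r$ and $d\tan^2\alpha_r\le1/4$, part (b) of Theorem \ref{main} has a factor of at most $5(d+1)$. For equal dimensions $d=r/k$, this improves on $r+1$ by a factor of order $k$.

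\medskip
\noindent\textbf{Remark:} Part (c) needs no separation between the centroids. If $d_i=r/k$ and $\ell_i(s)=s/k$ with $s<r-k$, its factor is at most $(r-k)/(r-k-s)$. Compared with the unconstrained bound of \cite{GS}, the quotas then cost at most $k+1$ columns. Treating each set separately reaches only $s\le r/k$.

We do not know how to attain (c) in polynomial time for unbounded $k$, but a weaker version is easy. Use $c_i=d_i-\sqrt{2d_i\log(k/\delta)}$ in the iteration \eqref{iter}, assuming that still $\ell_i(s)<c_i$. Draw $S$ from the ordinary determinantal process with weights $v(S)\prod_ix_i^{|S\cap\I_i|}$, where $x=x^{(l)}$. By \eqref{gen}, $\Ex\|R_S\|_F^2=\tr Q(x)$, an identity also used in \cite{DKM}. Each $|S\cap\I_i|$ is a sum of independent Bernoulli variables with mean $x_iq_i(x)\le c_i$. By Chernoff's bound it exceeds $d_i$ with probability at most $e^{-(d_i-c_i)^2/(2d_i)}=\delta/k$. Rejecting samples that exceed a quota therefore gives expected squared error at most $\tr Q(x)/(1-\delta)$.

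\subsection{Optimality}

The following example applies to every way of choosing $d_i$ columns from each $V_i$.

\begin{theorem}\label{lower}
Let $d,h\ge1$ be integers, $0\le\gamma<1$ and $0<\eta<1$. Put $\theta=\gamma/(1+\gamma)$ and $K=\sum_{l=0}^h(d\gamma)^l$. There are a matrix $A$ and a partition with all $d_i=d$, which is a fixed point of both \textsf{CVOD} and \textsf{adaptCVOD}, such that
$$\tan^2\alpha_r=\gamma,\qquad\|A-A_r\|_F^2=\eta^2,\qquad\G^*(\theta)=(1-\theta)\eta^2 .$$
Every $J$ with $d$ indices from each set is admissible and has
$$\|R_J\|_F^2=\frac{(d+1)K\eta^2}{1+dK\eta^2}.$$
\end{theorem}

\begin{proof}
Index the sets by the $k$ nodes of the complete $d$-ary tree with levels $0,\dots,h$ and root $1$. Let $r=kd$ and $m=r+1$. Choose an orthogonal matrix $[u_1\ U_1\cdots U_k]$ with $u_1\in\R^m$ and $U_i\in\R^{m\times d}$. For each internal node $i$, assign the $d$ columns of $U_i$ to its $d$ children, and write $u_j$ for the column assigned to child $j$. Let $[F\ o]$ be an orthogonal matrix of order $d+1$ whose last column is $o=(1,\dots,1)^T/\sqrt{d+1}$. Define
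$$V_i=U_iF^T+b_iu_io^T,\qquad b_1=\eta,\qquad b_i=\sqrt\gamma\quad(i\ne1).$$

The singular values of $V_i$ are $1$, repeated $d$ times, and $b_i<1$. Both centroid updates therefore return the range of $U_i$, and we may take $Z_i=F$. A column of $V_i$ has squared projection $d/(d+1)$ onto its own centroid and at most $\gamma/(d+1)$ onto any other. So the partition is a fixed point.

We have $EE^T=\sum_ib_i^2u_iu_i^T$ and $AA^T=\sum_iU_iU_i^T+EE^T$. Both are diagonal in the chosen basis. Their respective eigenvalues are $(\eta^2,\eta^2)$ on $u_1$, $(\gamma,1+\gamma)$ on the other $u_i$, and $(0,1)$ on the centroids of the leaves. This gives the stated values of $\|A-A_r\|_F^2$ and $\G^*(\theta)$. By the identity preceding \eqref{angle}, it also gives $\sin^2\alpha_r=\gamma/(1+\gamma)$.

Let $y$ be orthogonal to the selected columns. Each row vector $y^TV_i$ has at most one nonzero entry, so
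$$\|U_i^Ty\|_2^2+b_i^2(u_i^Ty)^2=\|y^TV_i\|_2^2=(d+1)(y^TV_io)^2=(d+1)b_i^2(u_i^Ty)^2 .$$
Thus $\|U_i^Ty\|_2^2=d\,b_i^2(u_i^Ty)^2$. If $S_l$ is the sum of $\|U_i^Ty\|_2^2$ over level $l$, then $S_0=d\eta^2(u_1^Ty)^2$ and $S_{l+1}=d\gamma S_l$. It follows that
$$\|y\|_2^2=(1+dK\eta^2)(u_1^Ty)^2,\qquad\|y^TA\|_2^2=(d+1)K\eta^2(u_1^Ty)^2 .$$
The first identity shows that the vectors $y$ form a line, so $J$ is admissible. Then $\|R_J\|_F^2=\|y^TA\|_2^2/\|y\|_2^2$ for $y\ne0$, which is the claimed value.
\end{proof}

\noindent\textbf{Remark:} Let $\eta\to0$ and then $h\to\infty$. For $d\gamma<1$,
$$\frac{\|R_J\|_F^2}{\G^*(\theta)}\to\frac{d+1}{1-(d+1)\theta},\qquad
\frac{\|R_J\|_F^2}{\|A-A_r\|_F^2}\to\frac{d+1}{1-d\tan^2\alpha_r}.$$
The constant in Theorem \ref{main}(a) is therefore optimal for every $d$ and $\theta$. The constant in (b) is optimal at $\alpha_r=0$. Its threshold is optimal too, since no factor depending only on $d$ holds throughout $d\tan^2\alpha_r\le1$. For angles strictly between zero and the threshold, our upper and lower constants differ.

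The example also separates Theorem \ref{main} from the set-by-set bound. Here $\G^*=(k-1)\gamma+\eta^2$, so for $0<\gamma<1/d$ the bound $(d+1)\G^*$ stays away from zero as $\eta\to0$. The bounds (a) and (b) are of order $\eta^2$.

\section{Conclusion}

We have strengthened the error bound of \cite{EO} for every input, and replaced it by relative-error bounds when the partition is good. If the local and global dominant row spaces are within an angle $\arctan(1/\sqrt d)$, exactly $r$ columns achieve a factor that depends only on $d$ and that angle. Exchanges within the Voronoi sets nearly attain this factor in polynomial time, and the range of angles cannot be enlarged. Quotas that exceed the leverage masses by one give a relative-error bound with no condition on angles.

Two questions remain open. One is the exact constant in Theorem \ref{main}(b) at intermediate angles. The other is whether \textsf{PartitionedExchange} attains a bound like Theorem \ref{main}(c) in polynomial time.

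\end{document}
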